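# Capacity Within a Constant Factor of 1-to-K Broadcast Channels with i.i.d. Packet Erasures and Few Rounds of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the 1-to-$K$ broadcast packet erasure channel (PEC) over a sufficiently large field when transmission is divided into $M$ phases and feedback arrives only between phases. We ask how much of the gain from instant feedback survives for a given $M$.

The results are: (i) An outer bound that depends on $M$ and holds for every broadcast PEC and every code, linear or not. (ii) For independent receivers with a common success probability $p$, the capacity region within a factor of 15, uniformly in $K$, $M$ and $p$. As $p\to0$, the gain over time sharing is of order $K/(M(K^{1/M}-1))$. One round of feedback thus gives a gain of order $\sqrt K$, and order $\log K$ rounds are necessary and sufficient to keep a constant fraction of the feedback sum capacity for all $p$. (iii) The exact 2-phase capacity region of symmetric PECs with $K\le3$ or $p\ge(K-2)/(K-1)$.

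## I. Introduction

Feedback lets a source turn overheard packets into network coding opportunities. Georgiadis and Tassiulas [2] found the resulting capacity region of the 1-to-2 broadcast PEC. Wang [1] and Gatzianas, Georgiadis and Tassiulas [3] found it for three receivers, and for symmetric channels with any number $K$ of receivers. On weak independent links, feedback multiplies the sum capacity by about $K/\ln K$.

Wang also showed by an example that the 2-phase approach of [2], [4] misses coding opportunities when $K>2$. He proposed $M$-phase policies, in which each phase but the last creates opportunities for later ones. The example leaves open what the best 2-phase code can do, and what each further phase is worth. We make this a capacity question by defining a phase as a batch of transmissions during which the source receives no feedback. The restriction matters whenever collecting reports from all receivers is slow.

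The contributions are: (i) An $M$-phase outer bound for arbitrary PECs, which extends to discrete memoryless broadcast channels with conditionally i.i.d. outputs. (ii) For symmetric, spatially independent PECs, the $M$-phase capacity region and the excess delivery time over an erasure-free channel, both within universal constant factors. (iii) The exact 2-phase region of a class of symmetric PECs. To our knowledge, no earlier converse for this channel distinguishes between different values of $M\ge2$. In general our bounds do not meet: for weak links and large $K$ they differ by the factor $M/(M!)^{1/M}<e$.

The converse removes one phase at a time, each time passing to a randomly thinned list of receivers. Its entropy chain comes from the degraded-channel argument of [5], [1], and a similar chain is used in coded caching [6]. The induction is in the spirit of round elimination [7]. For achievability we run Wang's packet evolution method in batches, with a geometric repetition schedule.

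Section II gives the setting and earlier results. Section III states the main results and proves the outer bound. Section IV describes the scheme and completes the proofs. Section V gives numerical examples, and Section VI concludes.

## II. Problem Setting & Existing Results

### A. The Memoryless 1-to-K Broadcast PEC

Let $[K]=\{1,\dots,K\}$. In each slot the source sends $Y\in\mathsf{GF}(q)$. A random subset of the receivers $d_1,\dots,d_K$ obtains $Y$, and the others see an erasure. These subsets are i.i.d. over time and independent of the messages. Let $p_{\cup S}$ be the probability that some $d_k$ with $k\in S$ obtains the packet. Define
$$p_{(r)}=\max_{|S|=\min(r,K)}p_{\cup S},\qquad p=p_{(1)},\qquad \bar p=1-p.$$
We assume $p>0$. The sequence $p_{(r)}$ is nondecreasing, and $p_{(r)}\le rp$.

The PEC is *symmetric* if its law is invariant under permutations of the receivers. We call it *i.i.d.* if it is symmetric and spatially independent, and $p<1$. In that case $p_{(r)}=1-\bar p^{\,r}$ for $r\le K$.

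### B. Capacity with M Phases

Receiver $d_k$ wants a message $\mathbf X_k$ of $nR_k$ packets. All information packets are independent and uniform. An *$M$-phase code* divides $n$ slots into phases of fixed lengths $n_1,\dots,n_M\ge0$. Write $Y^{(m)}$ for the input block of Phase $m$ and $Z_k^{(m)}$ for the output block at $d_k$. Superscripts $<m$ and $\le m$ collect phases, and a set in a subscript collects receivers. The encoder and decoders are arbitrary functions
$$Y^{(m)}=f_m\big(\mathbf X_{[K]},Z^{<m}_{[K]}\big),\qquad \hat{\mathbf X}_k=g_k\big(Z_k^{\le M}\big).$$
There are thus $M-1$ rounds of feedback.

**Definition 1.** A rate vector is *$M$-phase achievable* if, for every $\epsilon>0$, there are arbitrarily large $n$, a field size $q$, and an $M$-phase code with error probability below $\epsilon$ at every receiver. The region $\mathcal C_M$ is the closure of the set of such vectors.

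As in [1], $q$ may depend on $n$. Let $C_M$ be the largest sum rate in $\mathcal C_M$, and let $\tau_M=K/C_M$ be the *delivery time*. An erasure-free channel has $\tau_M=K$. The subscript $\infty$ refers to feedback after every slot.

### C. Existing Results

Without feedback, time sharing is optimal [8], so a symmetric PEC has $C_1=p$. The other extreme is also known.

**Theorem 1 ([1], [3]).** *With instant feedback, the capacity region of a symmetric PEC consists of the nonnegative vectors satisfying $\sum_{j}R_{\pi(j)}/p_{(j)}\le1$ for all permutations $\pi$. In particular, $\tau_\infty=\sum_{j=1}^K1/p_{(j)}$.*

Related work gives particular schemes with few phases. The 2-phase approach of [2], [4] first sends uncoded packets and then mixes the overheard ones. For multi-antenna channels with delayed state information, the $K$-phase scheme of [9] can be truncated (see [10]). For interference channels with delayed state information, order $\sqrt K$ degrees of freedom are achieved in [11].

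### D. Why a New Converse Is Needed

The converse of Theorem 1 gives each receiver the outputs of its predecessors. The resulting channel is physically degraded, so its capacity is the same with and without feedback. That argument therefore cannot depend on $M$.

We use the following additional fact. The inputs of a phase are fixed before any of its erasures occur. On a symmetric channel, any $r$ receivers therefore obtain statistically the same view of that phase, whichever receivers the source meant to serve.

## III. The Main Results

### A. An Outer Bound for General 1-to-K Broadcast PECs

The weights of the bound are defined by a cascade of counters. For $t\ge0$ let $x_0(t)=0$, and define recursively
$$N_i(t)=1+\lfloor x_i(t)\rfloor,\qquad x_{i+1}(t)=\int_0^tp_{(N_i(u))}\,du. \tag{1}$$
For $i\ge1$, the function $x_i$ is continuous, strictly increasing and unbounded. Put
$$\lambda_i(j)=x_i^{-1}(j),\qquad w_i(j)=\lambda_i(j)-\lambda_i(j-1).$$
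Thus $w_i(j)$ is the time for which counter $N_i$ shows the value $j$. Finally, let $\gamma_i=(i!)^{1/i}$. This sequence is increasing, and $\gamma_i>i/e$.

**Proposition 1.** *For every broadcast PEC and every $M\ge1$, each vector in $\mathcal C_M$ satisfies*
$$\forall\pi,\qquad\sum_{j=1}^Kw_M(j)\,R_{\pi(j)}\le1. \tag{2}$$
*Consequently,*
$$\tau_M\ge\lambda_M(K)\ge\frac{\gamma_M\big((K+1)^{1/M}-1\big)}{p}. \tag{3}$$

For $M=1$, all weights equal $1/p$. By the next lemma, (2) is always at least as strong as the bound of Theorem 1 on symmetric channels.

**Lemma 1.** *For all $i,j\ge1$:*

*(a) $p_{(j)}w_i(j)\ge1$.*

*(b) $1+x_i(t)\le(1+pt/\gamma_i)^i$. Hence $\lambda_i(j)\ge\gamma_i((j+1)^{1/i}-1)/p$.*

*Proof.* (a) We have $N_1\ge N_0$, and induction in (1) gives $N_i\ge N_{i-1}$. On the interval where $N_i=j$, the function $x_i$ therefore has slope at most $p_{(j)}$. It increases by one over this interval.

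(b) Since $p_{(r)}\le rp$, we have $x_{i+1}'\le p(1+x_i)$ almost everywhere. Induction gives $1+x_i(t)\le\sum_{l=0}^i(pt)^l/l!$. The $l$ largest factors of $i!$ have product at least $\gamma_i^{\,l}$, so $1/l!\le\binom il\gamma_i^{-l}$. Now apply the binomial theorem. ∎

Fix a code, and take logarithms to base $q$. For $k\notin A\subseteq[K]$, define the *deficit*
$$D_m(k|A)=H\big(\mathbf X_k\,\big|\,\mathbf X_A,Z^{\le m}_{A\cup\{k\}}\big).$$
This is what $d_k$ still lacks after Phase $m$ when it is helped by the receivers in $A$. We have $D_0(k|A)=nR_k$ and $D_M(k|A)\le\delta$, where $\delta=\max_kH(\mathbf X_k|Z_k^{\le M})$.

Now fix a phase $m$. Let $G_r$ be the result of passing $Y^{(m)}$ through an independent memoryless erasure channel with success probability $p_{(r)}$. Define
$$U_A=(\mathbf X_A,Z_A^{<m}),\qquad F_r(A)=\frac{I(Y^{(m)};G_r\,|\,U_A)}{p_{(r)}}.$$

**Lemma 2.** *(a) $n_m\ge F_1(A)\ge F_2(A)\ge\dots\ge0$.*

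*(b) If $k\notin A$, $A'\subseteq A$ and $|A'|=r-1$, then*
$$D_{m-1}(k|A)\le D_m(k|A')+p_{(r)}\big[F_r(A)-F_r(A\cup\{k\})\big].$$

*Proof.* (a) The chain rule over the slots of the phase gives
$$F_r(A)=\sum_{l=1}^{n_m}H\big(Y^{(m)}(l)\,\big|\,U_A,G_r(1),\dots,G_r(l-1)\big).$$
Each term lies in $[0,1]$. It is nonincreasing in $r$, because $G_r$ can be obtained from $G_{r+1}$ by further independent erasures.

(b) Let $S=A'\cup\{k\}$. Then
$$D_{m-1}(k|A)=H\big(\mathbf X_k\big|U_A,Z_k^{<m},Z_S^{(m)}\big)+I\big(\mathbf X_k;Z_S^{(m)}\big|U_A,Z_k^{<m}\big).$$
The first term is at most $D_m(k|A')$. The second is at most $I(U_{A\cup\{k\}};Z_S^{(m)}|U_A)$.

The erasures of Phase $m$ are independent of $(U_{[K]},Y^{(m)})$, and $p_{\cup S}\le p_{(r)}$. So $Z_S^{(m)}$ can be simulated from $G_r$ using independent randomness, with the correct joint law. The second term is therefore at most
$$I(U_{A\cup\{k\}};G_r|U_A)=I(Y^{(m)};G_r|U_A)-I(Y^{(m)};G_r|U_{A\cup\{k\}}).$$
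The equality uses the Markov chain $U_{A\cup\{k\}}\to Y^{(m)}\to G_r$. ∎

*Proof of Proposition 1.* For a list $k_1,\dots,k_J$ of distinct receivers, write $A_j=\{k_1,\dots,k_j\}$. We prove by induction on $i\in[M]$ that every list satisfies
$$\sum_{j=1}^Jw_i(j)\,D_{M-i}(k_j|A_{j-1})\le\sum_{m>M-i}n_m+\frac{K\delta}{p}. \tag{4}$$

*Base case.* Apply Lemma 2(b) with $m=M$, $k=k_j$, $A=A_{j-1}$ and $A'=\emptyset$. Divide by $p$ and sum over $j$. The $F_1$ terms telescope to at most $n_M$, which gives (4) for $i=1$.

*Thinning the list.* Assume (4) for some $i<M$. Put $m=M-i$, fix a list, and write
$$h(j)=D_{m-1}(k_j|A_{j-1}),\qquad\phi_r(j)=F_r(A_{j-1})-F_r(A_j).$$
For $u\in[0,1)$ and $r\ge1$, let
$$t_r=\lambda_i(r-1)+u\,w_i(r),\qquad j_r=N_{i+1}(t_r).$$
The slope of $x_{i+1}$ is $p_{(r)}$ while $N_i=r$. By Lemma 1(a),
$$x_{i+1}(t_{r+1})-x_{i+1}(t_r)=(1-u)\,p_{(r)}w_i(r)+u\,p_{(r+1)}w_i(r+1)\ge1.$$
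Hence $j_1<j_2<\cdots$. Keep those $r$ with $j_r\le J$, that is, with $t_r<\lambda_{i+1}(J)$. They define a sublist $k_{j_1},k_{j_2},\dots$, possibly empty.

For each such $r$, apply Lemma 2(b) with $k=k_{j_r}$, $A=A_{j_r-1}$ and $A'=\{k_{j_1},\dots,k_{j_{r-1}}\}$. Multiply by $w_i(r)$, sum over $r$, and use (4) for the sublist. This gives
$$\sum_rw_i(r)h(j_r)\le\sum_{m'>m}n_{m'}+\frac{K\delta}p+\sum_rw_i(r)\,p_{(r)}\,\phi_r(j_r). \tag{5}$$

*Averaging.* Integrate (5) over $u\in[0,1)$. The point $t_r$ sweeps the interval on which $N_i=r$, with $dt_r=w_i(r)\,du$. The left side becomes
$$\int_0^{\lambda_{i+1}(J)}h(N_{i+1}(t))\,dt=\sum_{j=1}^Jw_{i+1}(j)\,h(j).$$
In the last sum of (5), substitute $x=x_{i+1}(t)$ and put $\sigma(x)=N_i(x_{i+1}^{-1}(x))$. Its integral is
$$\int_0^J\phi_{\sigma(x)}(1+\lfloor x\rfloor)\,dx=\int_0^1\sum_{j=1}^J\phi_{\sigma(j-1+v)}(j)\,dv.$$
For fixed $v$, the indices $r_j=\sigma(j-1+v)$ are nondecreasing. By Lemma 2(a),
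$$\sum_{j=1}^J\phi_{r_j}(j)=F_{r_1}(\emptyset)+\sum_{j<J}\big[F_{r_{j+1}}(A_j)-F_{r_j}(A_j)\big]-F_{r_J}(A_J)\le n_m.$$
This proves (4) for $i+1$.

*Conclusion.* Take $i=M$ and $k_j=\pi(j)$. Fano's inequality gives $\delta\le1+\epsilon n\max_kR_k$. Dividing (4) by $n$ and letting $n\to\infty$ and $\epsilon\to0$ proves (2). Averaging (2) over $\pi$ gives $\lambda_M(K)\sum_kR_k\le K$. With Lemma 1(b), this proves (3). ∎

The argument uses little that is specific to erasures.

**Proposition 2.** *Suppose the $K$ receivers observe the input through independent copies of one discrete memoryless channel of capacity $C>0$. With output feedback between phases, the $M$-phase sum capacity is at most*
$$\frac{K\,C}{\gamma_M\big((K+1)^{1/M}-1\big)}.$$

*Proof.* Measure rates in the units of $C$. Replace $p_{(r)}$ by $rC$, and let $G_r=(V_1,\dots,V_r)$ consist of $r$ conditionally independent output blocks for the input $Y=Y^{(m)}$. Lemmas 1 and 2(b) hold with the same proofs. For Lemma 2(a), note that
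$$I(Y;V_{r+1}|U_A,V_{[r]})\le I(Y,V_r;V_{r+1}|U_A,V_{[r-1]})=I(Y;V_r|U_A,V_{[r-1]}).$$
So $I(Y;G_r|U_A)/r$ is nonincreasing in $r$, and at $r=1$ it is at most $n_mC$. The proof of Proposition 1 uses only these lemmas and Fano's inequality. ∎

### B. Capacity Results for Two Classes of 1-to-K PECs

The first class is that of i.i.d. PECs. The proofs for this subsection are in Section IV-D.

**Proposition 3.** *Consider an i.i.d. PEC with $K\ge2$ and $M\ge2$. Let*
$$\rho=\min\big\{K^{1/M},\,p^{-1/(M-1)}\big\},\qquad\Delta=\frac{M(\rho-1)}p.$$
*Then*
$$\frac{\Delta}{22}\le\tau_M-K\le\min\Big\{6\Delta,\ \Delta+\frac3p\Big\}. \tag{6}$$
*For $M=2$ we also have*
$$\frac{\bar p}{p^2}\big(1-\bar p^{\,\lfloor pK\rfloor}\big)\le\tau_2-K\le\frac{\bar p}{p^2}. \tag{7}$$

For fixed $p$, (7) determines $\tau_2$ up to an error exponentially small in $K$. For fixed $K$ and $M$, (3) and (6) bracket the gain over time sharing as $p\to0$:
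$$\frac{K}{M(K^{1/M}-1)+3}-o(1)\le\frac{C_M}{p}\le\frac{K}{\gamma_M((K+1)^{1/M}-1)}. \tag{8}$$
For fixed $M$ and large $K$, the ratio of the two sides tends to $M/\gamma_M<e$. Up to this factor, weak erasure channels therefore have the largest gain among all the channels of Proposition 2.

**Proposition 4.** *Consider an i.i.d. PEC with $M\ge2$. Order the rates so that $R_1\ge\dots\ge R_K\ge0$, and let*
$$\Phi(R)=\sum_{j=1}^K\Big(1+\frac1{p\,j^{1-1/M}}\Big)R_j.$$
*If $\Phi(R)\le1/3$, then $R\in\mathcal C_M$. If $R\in\mathcal C_M$, then $\Phi(R)\le5$.*

The weights in Theorem 1 are of order $1+1/(pj)$. Up to constants, the restriction to $M$ phases thus replaces $j$ cooperating receivers by $j^{1-1/M}$.

**Corollary 1.** *For i.i.d. PECs, let $\eta=\inf_pC_M/C_\infty$, and let $K\to\infty$ with $M=M(K)$.*

- *If $M/\ln K\to0$, then $\eta\to0$.*
- *If $M/\ln K$ is bounded away from zero, then so is $\eta$.*
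- *If $M/\ln K\to\infty$, then $\eta\to1$.*

The second class allows spatial dependence. On it, the outer bound is exact for $M=2$.

**Proposition 5.** *Suppose a symmetric PEC satisfies $\sum_{j<K}p_{(j)}\le Kp$. Then $\mathcal C_2$ is the set of nonnegative vectors satisfying (2) with $M=2$, and for $J\in[K]$,*
$$\lambda_2(J)=\frac{J-1}p+\frac{Jp-\sum_{j<J}p_{(j)}}{p\,p_{(J)}}. \tag{9}$$

The hypothesis always holds for $K\le3$, since $p_{(2)}\le2p$. It also holds whenever $p\ge(K-2)/(K-1)$, since $p_{(j)}\le1$.

## IV. The Batch Packet Evolution Scheme

### A. Description of the Scheme

Consider an i.i.d. PEC. The scheme delivers $B$ packets to each of $d_1,\dots,d_J$, where $J\le K$, and ignores the other receivers. Its parameters are integers $0=\nu_0\le\nu_1\le\dots\le\nu_{M-1}$.

As in [1], each information packet carries a coding vector $\mathbf v\in\mathsf{GF}(q)^{JB}$ and an overhearing set $S$. Initially $\mathbf v$ is the packet's unit vector, $S=\emptyset$, and the packet is *pending*. A pending packet of session $k$ has *label* $S\cup\{k\}$. Phase $m$ runs as follows.

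1. For each nonempty $T\subseteq[J]$, divide the pending packets of label $T$ into groups. Each group takes one such packet from every session that still has one.
2. Give each pending packet a coefficient $c$, as specified in Lemma 3. The coded packet of a group has vector $\mathbf v_{\rm tx}=\sum c\,\mathbf v$, summed over its members.
3. If $m<M$, send each coded packet $\nu_m-\nu_{m-1}$ times and then collect feedback. Let $S_{\rm rx}$ be the set of receivers that obtained a copy of a given coded packet. The member from session $k$ stops being pending if $k\in S_{\rm rx}$. Otherwise set $S\leftarrow S\cup S_{\rm rx}$ and $\mathbf v\leftarrow\mathbf v_{\rm tx}$ for that member.
4. If $m=M$, add one header packet listing all earlier erasures. Send the coded packets and the header to all $J$ receivers with a Reed–Solomon code.

We take $q>\max(2^{Kn},JB)$, so the header fits in one packet and the Reed–Solomon code exists. All choices follow fixed rules that depend only on earlier erasures. A receiver can therefore reconstruct every coding vector from the header.

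### B. Properties of the Scheme

Let $\Omega_k$ be the span of the vectors received by $d_k$, and let $\Gamma_k$ be the span of the unit vectors of session $k$. The following invariants are batch versions of Lemmas 2 and 3 of [1].

**Lemma 3.** *The coefficients can be chosen so that, at the start of every phase:*

*(a) The vector of a pending packet with label $T$ lies in $\Omega_i+\Gamma_i$ for all $i\in T$.*

*(b) $\Gamma_k$ is contained in the span of $\Omega_k$ and the pending vectors of session $k$.*

*Moreover, a receiver that decodes the Reed–Solomon code recovers its message.*

*Proof.* Both statements hold initially. Suppose they hold at the start of a phase. Let $\mathbf v_1,\dots,\mathbf v_b$ be the pending vectors of session $k$, with coefficients $c_1,\dots,c_b$. They belong to distinct groups, whose coded vectors we call $\mathbf y_1,\dots,\mathbf y_b$.

By (a) and (b), every other member of these groups has its vector in $\Omega_k+\mathsf{span}(\mathbf v_1,\dots,\mathbf v_b)$. Therefore
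$$\mathbf y_a\equiv c_a\mathbf v_a+\sum_{a'}Q_{aa'}\mathbf v_{a'}\pmod{\Omega_k},$$
where each $Q_{aa'}$ is a linear form in the coefficients of the other sessions. The polynomial $\det(\mathrm{diag}(c_1,\dots,c_b)+Q)$ contains the monomial $c_1\cdots c_b$, so it is nonzero.

The product of these determinants over $k$ has degree at most $JB<q$. It is thus nonzero at some choice of coefficients, and we take the first such choice. For every $k$, the $\mathbf v_a$ then lie in the span of $\Omega_k$ and the $\mathbf y_a$.

After the phase, each $\mathbf y_a$ has either been received by $d_k$ or is a pending vector of session $k$. This preserves (b), and in Phase $M$ it gives $\Gamma_k\subseteq\Omega_k$. Finally, $\mathbf v_{\rm tx}$ lies in $\Omega_i+\Gamma_i$ for $i\in T$, and in $\Omega_i$ for $i\in S_{\rm rx}$. This preserves (a). ∎

Define $L(\nu)=\sum_{j=1}^J\bar p^{\,j\nu}$. This is the decentralized caching load of [12] at cache fraction $1-\bar p^{\,\nu}$.

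**Lemma 4.** *As $B\to\infty$, the scheme succeeds with probability tending to one using fixed phase lengths of total $(\hat\tau(J)+o(1))B$, where*
$$\hat\tau(J)=\sum_{m=1}^{M-1}(\nu_m-\nu_{m-1})L(\nu_{m-1})+\frac{L(\nu_{M-1})}p. \tag{10}$$

*Proof.* First let every phase run for as long as it needs. Packets of the same session always lie in different groups, so their overhearing sets evolve independently. Put $\theta=1-\bar p^{\,\nu_{m-1}}$. At the start of Phase $m$, a packet of session $k$ is pending with label $T\ni k$ with probability
$$\theta^{|T|-1}(1-\theta)^{J-|T|+1}.$$
This does not depend on $k\in T$. By the law of large numbers, the number of groups of label $T$, divided by $B$, converges in probability to the same quantity. Summing over all $T$ with $\min T=j$ gives $(1-\theta)^j$. So with high probability there are $(L(\nu_{m-1})+o(1))B$ groups.

In the last phase, each receiver obtains a fraction $p+o(1)$ of the transmissions. We may therefore fix the phase lengths according to (10) with $o(B)$ slack, pad unused slots, and declare an error on overflow. ∎

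### C. The Intuition Behind the Schedule

Suppose $p$ is small and the labels have size about $g$, where $1\ll g\ll K$. There are then about $KB/g$ groups. Raising the label size to $g'$ takes about $(g'-g)/(pK)$ repetitions of each coded packet, or $(g'/g-1)B/p$ slots in all.

The cost of a phase thus depends on the factor by which it enlarges the labels. Going from size 1 to size $K$ in $M$ phases is cheapest when every factor is $K^{1/M}$. For larger $p$, a single transmission already reaches about $pK$ receivers, and the other $M-1$ phases need only supply a factor $1/p$. These two cases suggest the two terms in the definition of $\rho$.

### D. Analysis of the Scheme

Unequal rates are handled by layering. Let $R_1\ge\dots\ge R_K$ and $R_{K+1}=0$. Layer $J$ carries $n(R_J-R_{J+1})$ packets for each of $d_1,\dots,d_J$. Phase $m$ of the full code concatenates Phase $m$ of all layers, so no extra feedback is needed. If layer $J$ has normalized length $\hat\tau(J)$, then
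$$\sum_{J=1}^K(R_J-R_{J+1})\,\hat\tau(J)\le1\quad\Longrightarrow\quad R\in\mathcal C_M. \tag{11}$$
In particular, $\tau_M\le\hat\tau(K)$.

*Proof of Proposition 3, upper bounds.* We have $L(0)=K$. For $\nu\ge1$, Bernoulli's inequality gives
$$L(\nu)\le\frac1{\bar p^{-\nu}-1}\le\frac{\bar p}{p\nu}.$$
Taking $M=2$ and $\nu_1=1$ proves the upper bound in (7).

For (6), let $a_m=\rho^{m-M}/p$ and $\nu_m=\lceil a_m\rceil$ for $m\in[M-1]$. Since $\rho^{M-1}\le1/p$, we have $a_1\ge1$. Write $e_m=\nu_m-a_m\in[0,1)$. As $1/a_m$ is decreasing, summation by parts gives
$$\sum_{m=2}^{M-1}\frac{e_m-e_{m-1}}{a_{m-1}}\le\frac1{a_1}\le1.$$
Hence $\sum_{m=2}^{M-1}(\nu_m-\nu_{m-1})/a_{m-1}\le(M-2)(\rho-1)+1$. Also $L(\nu_{M-1})\le\bar p\rho$. Substituting in (10),
$$\hat\tau(K)-K\le(\nu_1-1)K+\frac{\bar p}p\big[(M-1)(\rho-1)+2\big]. \tag{12}$$

If $\rho=p^{-1/(M-1)}$, then $\nu_1=1$ and (12) is at most $\Delta+2\bar p/p$. Here $\bar p\le\ln(1/p)\le(M-1)(\rho-1)$, so (12) is also at most $3\Delta$.

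If $\rho=K^{1/M}$, then $(\nu_1-1)K\le a_1K=\rho/p$, and (12) is at most $\Delta+3/p$. Here $p\Delta\ge\ln K\ge\ln2$, so (12) is also at most $6\Delta$.

*Lower bounds.* Let $\lambda=\lambda_M(K)$. Since $x_M(\lambda)=K$, Proposition 1 gives
$$\tau_M-K\ge\lambda-K=\int_0^\lambda\big(1-p_{(N_{M-1}(t))}\big)dt\ge\int_0^\lambda\bar p^{\,N_{M-1}(t)}dt. \tag{13}$$
For $M=2$ we have $N_1(t)=1+\lfloor pt\rfloor$ and $\lambda\ge K$. The integral is then at least $p^{-1}\sum_{j=1}^{\lfloor pK\rfloor}\bar p^{\,j}$, which proves (7).

For (6), suppose first that $p\le1/2$. Let $t^*=\gamma_{M-1}(\rho-1)/p$. By Lemma 1(b), $t^*\le\lambda$, and $N_{M-1}(t)\le\rho^{M-1}\le1/p$ for $t\le t^*$. On this range the integrand is at least $(1-p)^{1/p}\ge1/4$. Since $\gamma_{M-1}\ge M/(2e)$, the integral is at least $\Delta/(8e)\ge\Delta/22$.

Suppose next that $p>1/2$. All counters equal 1 for $t<1/p$, so $\lambda\ge1/p$ and the integral is at least $\bar p/p$. On the other hand,
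$$\Delta\le\frac{2(M-1)(\rho-1)}p\le\frac{2(\rho^{M-1}-1)}p\le\frac{2\bar p}{p^2}\le\frac{4\bar p}p.$$
So the integral is at least $\Delta/4$. ∎

*Proof of Proposition 4.* Let $s(J)=\sum_{j\le J}j^{1/M-1}$ and $\Psi(J)=J+s(J)/p$. Then
$$\Phi(R)=\sum_J(R_J-R_{J+1})\Psi(J).$$
For $J\ge2$, the preceding proof with $J$ in place of $K$ gives
$$\hat\tau(J)\le J+\frac{M(J^{1/M}-1)+3}{p}.$$
Since $s(J)\ge M(J^{1/M}-1)$ and $s(J)\ge3/2$, this is at most $3\Psi(J)$. For $J=1$, taking all $\nu_m=0$ gives $\hat\tau(1)=1/p\le\Psi(1)$. Now (11) proves the first claim.

For the converse, $j\ln(1+1/j)\ge\ln2$ implies
$$M\big((J+1)^{1/M}-1\big)=\sum_{j\le J}\int_j^{j+1}x^{1/M-1}dx\ge s(J)\ln2.$$
By Lemma 1(b), $s(J)/p\le(e/\ln2)\lambda_M(J)\le4\lambda_M(J)$. Also $J\le\lambda_M(J)$, because $p_{(r)}\le1$. Thus $\Psi(J)\le5\lambda_M(J)$. Summation by parts turns (2) into $\sum_J(R_J-R_{J+1})\lambda_M(J)\le1$, so $\Phi(R)\le5$. ∎

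*Proof of Corollary 1.* Put $z=(\ln K)/M$, $\beta=(e^z-1)/z$ and $H_K=\sum_{j\le K}1/j$. By (3), $p\tau_M\ge(\beta/e)\ln K$. By Theorem 1, $p\tau_\infty\to H_K$ as $p\to0$. If $z\to\infty$, then $\beta\to\infty$ and so $\eta\to0$.

For the other claims, let $\kappa=\min(K,1/p)$. Since $\ln\rho\le z$, we have $\rho-1\le\beta\ln\rho$. Hence (6) gives
$$p\tau_M\le pK+\beta\,\frac{M}{M-1}\ln\kappa+3.$$
Theorem 1 gives
$$p\tau_\infty\ge\sum_{j=1}^K\max(p,1/j)\ge\max\{H_K,\ pK+\ln\kappa-1\}.$$
Therefore $\tau_M/\tau_\infty\le\beta\frac M{M-1}(1+4/H_K)$ for every $p$. This is bounded when $z$ is bounded, and it tends to one when $z\to0$. ∎

*Proof of Proposition 5.* The hypothesis says $\sum_{j<K}(p_{(j)}-p)\le p$, so it also holds with any $J\le K$ in place of $K$. The function $x_2$ has slope $p_{(r)}$ on $[(r-1)/p,\,r/p)$. Therefore
$$x_2\Big(\frac{J-1}p\Big)=\frac1p\sum_{j<J}p_{(j)}\le J\le x_2\Big(\frac Jp\Big).$$
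Solving $x_2(t)=J$ on this interval gives (9). By (2) and (11), it remains to give a 2-phase scheme with $\hat\tau(J)=\lambda_2(J)$.

We use a batch version of the approach of [2], [4]. Encode each of the $J$ messages with a Reed–Solomon code of length $B'=(1+o(1))B/p_{(J)}$, and send each symbol once. The slack is chosen so that, with high probability, at least $B$ symbols of each session reach one of $d_1,\dots,d_J$.

For $k\in T\subseteq[J]$ with $|T|\ge2$, form a queue of the session-$k$ symbols whose set of receivers within $[J]$ is exactly $T\setminus\{k\}$. For each $T$, repeatedly add together one symbol from each of its nonempty queues. By symmetry, the $|T|$ queues have the same expected length. Counting each $T$ through its queue $k=\min T$, the number of sums is, with high probability,
$$B'\sum_{k<J}\big(p_{(J)}-p_{(k)}\big)+o(B).$$

In Phase 2, send all sums and the header to all $J$ receivers as in Step 4. Receiver $d_k$ knows every other term of a sum that contains one of its symbols. It thus obtains all session-$k$ symbols heard by any of the $J$ receivers, and decodes. The normalized length is
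$$\frac J{p_{(J)}}+\frac{\sum_{k<J}(p_{(J)}-p_{(k)})}{p\,p_{(J)}}=\lambda_2(J).\qquad∎$$

## V. Numerical Evaluation

For the i.i.d. PEC with $K=3$ and $p=1/2$, Proposition 5 gives the exact 2-phase region
$$\forall\pi,\qquad 2R_{\pi(1)}+\tfrac43R_{\pi(2)}+\tfrac{26}{21}R_{\pi(3)}\le1.$$
With instant feedback the last weight is $24/21$. The sum capacity is $1/2$ without feedback, $21/32\approx0.656$ with one round, and $63/94\approx0.670$ with instant feedback.

The number of phases matters more when there are many weak receivers. The table evaluates (8) for $K=4096$ and $p\to0$, with the bounds rounded outward.

| $M$ | 1 | 2 | 3 | 4 | instant feedback |
|---|---|---|---|---|---|
| achievable gain | 1 | 31 | 85 | 132 | 460 |
| upper bound | 1 | 46 | 151 | 265 | 461 |

Here the 3-phase batch scheme beats every 2-phase code by a factor of more than 1.8.

For fixed $p$ and $K\to\infty$, two phases already bring the sum capacity to one, and the loss appears in the excess time. At $p=0.1$, (7) gives $\tau_2-K\to90$, whereas $\tau_\infty-K$ tends to about 27.1.

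## VI. Conclusion

We have derived an outer bound for broadcast PECs that accounts for the number of feedback rounds and applies to all codes. For i.i.d. erasures, batch packet evolution matches it within universal constants, both for the capacity region and for the excess delivery time. For two phases, the bound is exact on a class of symmetric channels that includes all those with three receivers. The leading constant in (8), and matching bounds for asymmetric channels, remain open.
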